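# The Price of Confounding Rewards in Linear MDPs without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work obtains sublinear regret in episodic linear Markov decision processes (MDPs) whose rewards are confounded by an arbitrary baseline. We determine what such a baseline costs when the agent follows a single trajectory of length $T$ and is never reset. For every communicating linear MDP, the answer is given by the modulus of continuity $\omega$ of the optimal relative value function with respect to the reward. The minimax regret is $T\Delta$, where $\Delta$ solves $\omega(\Delta)=T\Delta^3$, up to factors polynomial in the dimension and $\log T$ and an additive $\sqrt T$ term. The lower bound holds for each transition kernel separately, even when the kernel is known. One polynomial-time algorithm attains it without knowing the kernel or $\omega$, and without a default action. Every regret exponent between $1/2$ and $2/3$ occurs.

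## 1 Introduction

Much of the reward that a reinforcement learning (RL) agent observes is unrelated to its decisions. Demand follows the season, and a patient's activity follows the weather. Anonymous [2021] argue that learning should ideally be only as hard as the part of the reward that the agent can influence. They model that part as linear, let an adversary add a baseline, and give an algorithm, ACVI, with regret $\widetilde{\mathcal O}(T^{3/4})$. For contextual bandits the ideal is attainable: the rate remains $\sqrt T$ [Greenewald et al., 2017; Krishnamurthy et al., 2018].

In both settings the environment is reset for free, so each randomized comparison starts afresh. A patient or a marketplace cannot be reset. To separate its own long-run effect from a drifting baseline, the agent must keep changing its behavior at random times, and it must pay for the transients that follow. This raises the question behind that line of work: *in which environments can the uncontrollable part of the reward be ignored, and what does it cost in the others?*

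We answer this question for all communicating linear MDPs. Let $\omega(\Delta)$ be the largest change in the optimal relative value function caused by a change of size $\Delta$ in the reward. Roughly, distinguishing two such rewards takes $\Delta^{-2}$ changes of behavior, each costing $\omega(\Delta)$, while failing to distinguish them costs $T\Delta$. Let $\Psi_T$ be the regret at which these costs balance. Our contributions are as follows.

1. A polynomial-time algorithm has regret $\widetilde{\mathcal O}(d^{9/2}(\Psi_T+D\sqrt T))$, where $d$ is the dimension and $D$ bounds the diameter. It knows neither the kernel nor $\omega$ (Theorem 1).
2. On *every* kernel with $\Psi_T$ above the $\sqrt{DT}$ level, every algorithm has regret $\widetilde\Omega(\Psi_T)$. This bound loses no factor of $d$ or $D$ (Theorem 2).
3. Every exponent in $(1/2,2/3)$ is the minimax exponent of a three-dimensional linear MDP. In tabular MDPs, $\Psi_T$ is governed by the mixing time of the worst policy (Section 7).

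## 2 Related Work

**Exploration with linear function approximation.** Jin et al. [2020] introduced optimistic least-squares value iteration for episodic linear MDPs. Without resets or confounding, $\sqrt T$ regret needs only a bounded value span [Wei et al., 2021] and is attainable in polynomial time [Hong and Tewari, 2025]. Our planner uses the span clipping of Hong et al. [2025], computed over visited states as in Hong and Tewari [2025].

**Confounding rewards.** Action centering is due to Greenewald et al. [2017]. Krishnamurthy et al. [2018] removed the default action, and Anonymous [2021] extended centering to episodic MDPs. Switchback experiments with burn-in periods compare two given treatments in a mixing system [Hu and Wager, 2022]. Extremum-seeking control correlates the output with a probing signal [Krstić and Wang, 2000]. We use both ideas, and let a planner find an inexpensive experiment.

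**Adversarial MDPs.** Episodic linear MDPs with adversarial linear rewards admit efficient square-root regret [Liu et al., 2026]. Without resets, bandit-feedback bounds for known finite MDPs include $\sqrt T$ under uniform mixing and a lower bound on stationary probabilities [Neu et al., 2014], and $T^{2/3}$ for a class of communicating MDPs [Dai et al., 2022]. The closest lower bound is the $\widetilde\Omega(T^{2/3})$ bound of Dekel et al. [2014] for bandits with switching costs. Their hard instance is a confounded reward on one particular kernel, and we use their multi-scale random walk. Our new step is to extract a hard instance of the right difficulty from an arbitrary kernel.

## 3 Problem Setting

### 3.1 Continuing reinforcement learning

The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite. At each step $t\le T$, the agent sees $s_t$, chooses $a_t$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. All functions are bounded and measurable. We write
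$$Pv(s,a)=\int v\,dP(\cdot|s,a),\qquad \mathcal T_rv(s)=\max_a\,(r+Pv)(s,a),\qquad \mathrm{sp}(v)=\sup v-\inf v .$$
A *bias*, or optimal relative value function, of a reward $r$ is any $h$ satisfying $\rho(r)+h=\mathcal T_rh$ for a constant $\rho(r)$. This constant is the optimal average reward, and
$$\mathrm{Regret}(T)=T\rho(r)-\sum_{t=1}^T r(s_t,a_t).$$

**Assumption 1 (diameter).** There is a known $D\ge1$ with the following property. For every starting state, every pair $(s,a)$ and every $v:\mathcal S\to[0,1]$, some policy stops after at most $D$ steps in expectation, at a state $s'$ with $\mathbb E\,v(s')\ge Pv(s,a)-1/8$.

A finite communicating MDP satisfies this with its usual diameter, by travelling to a maximizer of $v$. Individual policies need not mix.

### 3.2 Linear MDP with confounding rewards

**Assumption 2 (linearity).** For a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and an unknown vector $\mu$ of finite signed measures, $P(\cdot|s,a)=\phi(s,a)^\top\mu(\cdot)$. The unknown reward $r$ lies in $\mathcal R=\{\langle\phi,\theta\rangle:\theta\in\mathbb R^d\}$, and $\|r\|_\infty\le1$.

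Thus $\mathcal R$ contains every $Pv$, including the constants. We identify each element of $\mathcal R$ with its parameter vector. We assume $\|\phi\|_2\le1$ and $\|u\|_2\le\sqrt d\,\|u\|_\infty$ for all $u\in\mathcal R$. By John's theorem, a linear change of coordinates achieves this for any bounded spanning feature map.

The agent observes
$$y_t=r(s_t,a_t)+f_t+\varepsilon_t .$$
The noise $\varepsilon_t$ is centered and 1-sub-Gaussian given the history through $a_t$. The *baseline* $f\in[-1,1]^T$ is arbitrary and fixed in advance. It is the same for all policies, so it cancels from the regret. Some such restriction is needed: under deterministic dynamics, a baseline that reacts to past actions can erase any reward that depends only on the state.

Fix an initial state. Let $\mathfrak R_T(P)$ be the minimax expected regret over rewards, baselines and noise, for algorithms that **know** $P$.

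## 4 Sensitivity of the Optimal Value Function

Define
$$\omega(\Delta)=\sup\ \mathrm{sp}(h-h'),$$
where $h,h'$ range over the biases of rewards $r,r'\in\mathcal R$ with $\|r\|_\infty,\|r'\|_\infty\le1$ and $\|r-r'\|_\infty\le\Delta$. Set
$$\Delta_T=\sup\{\Delta\ge0:\ \omega(\Delta)\ge T\Delta^3\},\qquad \Psi_T=T\Delta_T .$$
These quantities depend only on $P$ and $\phi$.

The function $\omega$ is nondecreasing. Scaling both rewards down shows that $\omega(\Delta)/\Delta$ is nonincreasing. Lemma 4 gives $\omega\le10D$, so
$$\Psi_T\le(10D)^{1/3}T^{2/3}.\tag{1}$$

One can read $\omega$ as a hidden switching cost. Suppose two nearby rewards value two regions of the state space very differently. Then moving between the regions must be slow or expensive, since a cheap move would tie their values together.

## 5 Signal-Centered Value Iteration

Our algorithm, SCVI, replaces the random action of ACVI with a slowly varying random signal.

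### 5.1 Estimating the linear reward component

Fix a time scale $L$ and let $m=\lceil\log_2T\rceil$. The agent runs a private *clock* with states $c=(\sigma,j)\in\{\pm1\}\times[m]$ and transition matrix $K$. At each step the clock ticks with probability $1/L$. A tick increases $j$ by one, except that from $j=m$ it returns to $j=1$ with a fresh uniform sign. The *signal* is $Z(c)=\sigma\,\mathbb 1\{j=m\}$.

Write $\phi_t=\phi(s_t,a_t)$ and $Z_t=Z(c_t)$. Over a set of steps, form $x=\sum Z_t\phi_t$ and $Y=\sum Z_ty_t$. Then
$$Y=\langle x,r\rangle+\sum Z_t(f_t+\varepsilon_t).\tag{2}$$
The last term is $\widetilde{\mathcal O}(\sqrt{LT})$ however the agent behaves. Since $x$ is observed, (2) measures $r$ without any knowledge of $P$.

To make the measurement informative in a direction $u$, we give a planner the synthetic reward $r_c=\hat r+2mZ(c)u$, where $\hat r$ is the current estimate. The planner sees the sign $m-1$ ticks before the signal turns on, so it has time to prepare.

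### 5.2 The algorithm

If $T<80D$, every algorithm has regret at most $2T\le18\sqrt{DT}$, so assume $T\ge80D$. Let $\iota=\log(2dT/\delta)$. With sufficiently large absolute constants $c_1,c_2,c_3$, chosen in that order, set
$$\alpha=c_1d\iota^{3/2},\qquad R=4m\alpha,\qquad B=25DR,\qquad \beta=c_2Bd\sqrt\iota,$$
$$H=\lceil\sqrt{LT}\rceil,\qquad B'=4mLR,\qquad \eta=c_3Rd^{3/2}\iota^3(H+D\sqrt T).$$
Let $B_{cc}=B$, and $B_{cc'}=B'$ for $c\ne c'$. We always have $20D\le L\le T$, so $B\le B'$ and $L\le H$.

An *episode* is a block of $H$ consecutive steps. The clock restarts at $j=1$ with a fresh sign in each episode. The environment does not restart.

**Algorithm 1 (SCVI).** Run the following until time $T$.

1. Set $L=20D$.
2. *New stage.* Discard all data. Set $\Lambda=H^2I$ and $w=0$.
3. *New round.* Set $\hat r=\Lambda^{-1}w$, replacing it by $0$ if $\|\hat r\|_2>2\alpha$. Set $u_i=\alpha H\Lambda^{-1/2}e_i$, and set $\Phi_i^\pm,x_i,Y_i$ to zero, for $i\in[d]$.
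4. *Sweep.* For each $i\in[d]$, run three episodes of Algorithm 2:
   - one with $r_c=\hat r+u_i$, adding $\sum\phi_t$ to $\Phi_i^+$;
   - one with $r_c=\hat r-u_i$, adding $\sum\phi_t$ to $\Phi_i^-$;
   - one with $r_c=\hat r+2mZ(c)u_i$, adding $\sum Z_t\phi_t$ to $x_i$ and $\sum Z_ty_t$ to $Y_i$.
5. If $\Gamma_i:=\langle\Phi_i^+-\Phi_i^-,u_i\rangle>12\eta$ for some $i$, replace $L$ by $\min\{2L,T\}$ and go to 2.
6. If $\|x_i\|_{\Lambda^{-1}}\ge1$ for some $i$, choose one such $i$, add $x_ix_i^\top$ to $\Lambda$ and $x_iY_i$ to $w$, and go to 3.
7. Go to 4.

We call the $3d$ positions in a sweep *tracks*. Since $\|u_i\|_2\le\alpha$, all synthetic rewards have Euclidean norm at most $R$.

**Algorithm 2 (one episode).** Use the transitions of the current stage to form $\Sigma=I+\sum\phi_t\phi_t^\top$ and $\hat Pv=\phi^\top\Sigma^{-1}\sum\phi_tv(s_{t+1})$. Let $\mathcal D$ be the states seen in this stage, including the current one. Set $V_{H+1}=M_{H+1}=0$. For $n=H,\dots,1$, define
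$$\begin{aligned}
G_n(\cdot,\cdot,c)&=M_{n+1}(c)+\mathrm{clip}_{[-B,0]}\big(\hat P[V_{n+1}(\cdot,c)-M_{n+1}(c)]+\beta\|\phi\|_{\Sigma^{-1}}\big),\\
Q_n(s,a,c)&=r_c(s,a)+\textstyle\sum_{c'}K(c,c')\,G_n(s,a,c'),\\
M_n(c)&=\textstyle\min_{s\in\mathcal D,\,c'}\big[\max_aQ_n(s,a,c')+B_{cc'}\big],\\
V_n(s,c)&=\min\{\textstyle\max_aQ_n(s,a,c),\ M_n(c)\}.
\end{aligned}$$
At step $n$ of the episode, act greedily with respect to $Q_n$.

These functions are evaluated only at visited states, so the running time is polynomial in $T$, $d$ and $|\mathcal A|$.

## 6 Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for every reward and baseline and every $\delta\in(0,1)$, with probability at least $1-\delta$, SCVI satisfies*
$$\mathrm{Regret}(T)=\mathcal O\big(d^{9/2}\iota^8(\Psi_T+D\sqrt T)\big).$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2, if $T\ge3$ and $\Psi_T\ge C\sqrt{DT}\log^4T$, then*
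$$\mathfrak R_T(P)\ge c\,\Psi_T/\log^4T .$$
*This holds for every initial state, even with $\varepsilon_t=0$.*

Hence, for every kernel and horizon, $\mathfrak R_T(P)+D\sqrt T$ and $\Psi_T+D\sqrt T$ agree up to a factor $\mathrm{poly}(d,\log T)$. At this precision, knowing the kernel does not help.

### 6.1 Proof Sketch

The relevance of a direction $u$ to decisions is measured by
$$\kappa(u)=\tfrac12\big(\rho(\hat r+u)+\rho(\hat r-u)\big)-\rho(\hat r).$$
This function is even, convex and nonnegative, because $\rho$ is convex. The upper bound rests on three lemmas.

**Following the signal.** Say that $(r_c)$ *supports the rate* $\gamma\in[-R,R]$ if some function $U$ satisfies
$$U(\cdot,c)+\gamma\le\mathcal T_{r_c}\textstyle\sum_{c'}K(c,c')U(\cdot,c'),\qquad U(s,c)-U(s',c')\le B_{cc'}\tag{3}$$
for all $s,s',c,c'$. A synthetic reward that ignores the clock supports its optimal average reward, with $U$ its bias. Call $L$ *adequate* if $L>2T\Delta_T^2$.

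**Lemma 1.** *If $\|\hat r\|_\infty+2m\|u\|_\infty\le R$, then $r_c=\hat r+2mZ(c)u$ supports a rate $\gamma\ge\rho(\hat r)$. If $L$ is adequate, this rate also satisfies $\gamma\ge\rho(\hat r)+\kappa(2u)-R\sqrt{L/T}$.*

The value of planning until the next tick is exactly a bias of a nearby reward. The modulus therefore makes this planning operator contract, down to a small error. This resembles the convergence of proximal methods under a Lipschitz inverse [Rockafellar, 1976], and it replaces a mixing assumption.

**Planning under unknown dynamics.** In the next two lemmas, probabilities are conditional on the history before a given stage.

**Lemma 2.** *With probability at least $1-\delta/(2T)$, the following holds after every sweep of the stage and for every track. Let $I$ be the steps of that track in the current round, and let $N=|I|$.*

*(a) If the track's reward supports $\gamma$, then $\sum_{t\in I}r_{c_t}(s_t,a_t)\ge N\gamma-\eta$.*

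*(b) If $r'$ is $\hat r$, $2\hat r-r$, or one of the $\hat r\pm2u_i$, then $\sum_{t\in I}r'(s_t,a_t)\le N\rho(r')+\eta$.*

**Bounding the reward estimation error.**

**Lemma 3.** *A stage has $\mathcal O(d\iota)$ rounds, and $2m|\langle x_i,u_i\rangle|\le\eta$ after every sweep. With probability at least $1-\delta/(2T)$, every round of the stage has $r-\hat r\in\mathrm{conv}\{\pm u_1,\dots,\pm u_d\}$.*

Appendix F shows that the observable statistics $\Gamma_i$ bound the true regret, and that they stay below $12\eta$ once $L$ is adequate. The algorithm can therefore find its time scale without estimating $\omega$.

**The lower bound.** The difference of two sensitive biases changes slowly along any low-regret trajectory. It need not affect decisions, because its extreme values may be expensive to reach. We regularize it at logarithmically many price levels. The difference between some two consecutive levels is still slow, and it separates two nearly optimal policies. A random-walk baseline hides a reward perturbation in that direction (Appendix G).

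### 6.2 Comparison to other approaches and bounds

Cutting the trajectory into blocks of length $H_0$ and applying the stated bound for ACVI gives $\widetilde{\mathcal O}(d^2H_0^{3/2}T^{3/4}+DT/H_0)$. This is at best $T^{9/10}$ and requires a default action. By (1), the rate of SCVI is never worse than $T^{2/3}$.

Without confounding, Hong and Tewari [2025] obtain $\widetilde{\mathcal O}(D\sqrt{d^3T})$ in our setting with a known reward. Theorems 1 and 2 show that, for a fixed kernel, the $\widetilde{\mathcal O}(\sqrt T)$ rate survives confounding if and only if $\omega(\Delta)=\widetilde{\mathcal O}(\Delta)$ as $\Delta\to0$.

The bounds of Neu et al. [2014] and Dai et al. [2022] permit fully adversarial rewards, but they concern known finite MDPs and give one rate for a whole class. Ours allow unknown dynamics and infinite state spaces, and match a lower bound for each kernel.

## 7 Examples

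Proofs are in Appendix H.

**Intermediate rates.** Let the states be $(i,\xi)\in\{0,1\}\times[0,1]$. Action $a\in\{0,1\}$ leads to $(a,\xi')$, where $\xi'$ is drawn afresh with $\Pr(\xi'\le x)=x^q$ for some $q>0$. Up to normalization, the features are
$$\big(\mathbb 1\{a=0\},\ \mathbb 1\{a=1\},\ \xi\,\mathbb 1\{a\ne i\}\big).$$
Here $i$ is the current treatment and $\xi$ is the present inconvenience of changing it. This MDP has $d=3$ and $D=1$.

**Proposition 1.** *As $\Delta\to0$, $\omega(\Delta)=\Theta(\Delta^{1/(1+q)})$. Hence $\mathfrak R_T(P)=\widetilde\Theta\big(T^{(2q+1)/(3q+2)}\big)$.*

A uniform $\xi$ gives $T^{3/5}$. The features do not depend on $q$, so the same algorithm with the same inputs attains all of these rates.

**Finite state spaces.** Let $t_{\rm mix}=\max_\pi\sup_v\mathrm{sp}(v)/\mathrm{sp}(v-P^\pi v)$, over deterministic stationary policies $\pi$ and nonconstant $v$. This version of the mixing time permits periodic chains.

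**Proposition 2.** *Let $2\le|\mathcal S|<\infty$. If every reward in $\mathcal R$ has a unique bias up to constants, then $\mathfrak R_T(P)=\widetilde{\mathcal O}(\sqrt T)$. Otherwise $\mathfrak R_T(P)=\widetilde\Theta(T^{2/3})$. With tabular features, for $\Delta>0$,*
$$\tfrac12\min\{t_{\rm mix}\Delta,1\}\le\omega(\Delta)\le\min\{2t_{\rm mix}\Delta,10D\}.$$

In the tabular case $\Psi_T$ is thus of order $\min\{\sqrt{t_{\rm mix}T},T^{2/3}\}$, up to a factor $D^{1/3}$.

**Resets.** Suppose the state contains a step counter and is redrawn from a fixed distribution every $H_0$ steps. Up to a constant, a bias is then the optimal value of $r-\rho(r)$ until the next reset. Hence $\omega(\Delta)\le4H_0\Delta$ and $\Psi_T\le2\sqrt{H_0T}$. This is why the higher rates do not appear in such episodic models.

## 8 Discussion

A baseline that leaves the optimal policy unchanged can still make that policy polynomially harder to learn. The sensitivity of the Bellman equation determines how much harder, and one efficient algorithm adapts to it.

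We have not optimized the power of $d$, and the bounds do not resolve regret below the level $D\sqrt T$. Our baseline is fixed in advance, whereas the episodic model of Anonymous [2021] lets it react to earlier episodes. Baselines that react after a delay, and confounded dynamics, are natural next cases.

# Supplementary Materials

## A Glossary

| Symbol | Used for |
|---|---|
| $\rho(r)$, $h$ | Optimal average reward and a bias |
| $\omega$, $\Delta_T$, $\Psi_T$ | Modulus, critical accuracy and regret rate |
| $L$, $m$, $K$, $Z$ | Clock time scale, number of positions, transition matrix and signal |
| $H$, $R$ | Episode length and bound on synthetic rewards |
| $B$, $B'$ | Span bounds within and across clock states |
| $\kappa$, $\Gamma_i$, $\eta$ | Relevance of a direction, test statistic and tolerance |

## B Properties of the Value Function

A *stationary law* is a probability measure $\nu$ on $\mathcal S\times\mathcal A$ with $\nu(Pv)=\nu(v)$ for all $v$. Every stationary policy has one. Indeed, the probability measures in the span of $\mu_1,\dots,\mu_d$ form a nonempty compact convex set. The policy's kernel maps this set continuously into itself, so Brouwer's theorem applies.

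Assumption 1 and optional stopping give, for every constant $e\ge0$,
$$Pv\le v+e\quad\Longrightarrow\quad\sup Pv-\inf v\le\mathrm{sp}(v)/8+De.\tag{4}$$

**Lemma 4.** *Every $r\in\mathcal R$ has a bias, and every bias satisfies $\mathrm{sp}(h)\le5D\|r\|_\infty$. Moreover, $\rho(r)=\max_\nu\nu(r)$ over stationary laws. In particular, $\rho$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$.*

*Proof.* Suppose $v=\mathcal T_{\tilde r}v$ with $\|\tilde r\|_\infty\le e$. Then $Pv\le v+e$ and $\sup v\le\sup Pv+e$. By (4), $\mathrm{sp}(v)\le\frac87(D+1)e$. For $e=2\|r\|_\infty$, this is at most $5D\|r\|_\infty$.

For $\lambda\in(0,1)$, let $v_\lambda=\mathcal T_r(\lambda v_\lambda)$ be the discounted value. The bound applies with $\tilde r=r-(1-\lambda)Pv_\lambda$. Fix $s_0$. The functions $r+\lambda Pv_\lambda-v_\lambda(s_0)$ are then bounded in the finite-dimensional space $\mathcal R$. Along a sequence $\lambda\to1$, they converge uniformly and $(1-\lambda)v_\lambda(s_0)$ converges. Their maxima over actions, $v_\lambda-v_\lambda(s_0)$, therefore converge uniformly to a bias.

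For any bias $h$, the function $g=\rho(r)+h-r-Ph$ is nonnegative and vanishes on greedy actions. Every stationary law has $\nu(r)=\rho(r)-\nu(g)$, which proves the formula for $\rho$. Thus $|\rho(r)|\le\|r\|_\infty$, and the first paragraph applies to $h$ with $\tilde r=r-\rho(r)$. ∎

## C Proof of Lemma 1

Let $\mathcal G_rb$ be the unique solution $V$ of
$$V=\mathcal T_r\big((1-1/L)V+b/L\big).\tag{5}$$
It is the optimal value of collecting $r$ until the next tick and then receiving $b$. It is monotone in $b$, commutes with adding constants to $b$, and is jointly convex in $(r,b)$. Its values lie in $[\inf b-L\|r\|_\infty,\ \sup b+L\|r\|_\infty]$.

If $h$ is a bias of $r$, substitution gives $\mathcal G_rh=h+L\rho(r)$. Monotonicity then gives
$$\mathrm{sp}(\mathcal G_rb-h)\le\mathrm{sp}(b-h).\tag{6}$$
Integrating (5) against a stationary law gives
$$\nu(\mathcal G_rb)\ge L\,\nu(r)+\nu(b).\tag{7}$$

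**A supported rate.** Let $h$ be a bias of $\hat r$. Define
$$U_m^\sigma=\mathcal G_{\hat r+2m\sigma u}h,\qquad U_j^\sigma=\mathcal G_{\hat r}U_{j+1}^\sigma\quad(j<m),$$
$$\bar U=\tfrac12(U_1^++U_1^-),\qquad\gamma=\frac{\inf(\bar U-h)}{mL}.$$
Convexity and monotonicity give $\bar U\ge\mathcal G_{\hat r}^mh=h+mL\rho(\hat r)$, so $\gamma\ge\rho(\hat r)\ge-R$. Every $U_j^\sigma$ takes values in $[\inf h-mLR,\ \sup h+mLR]$, so $\gamma\le R$.

Let $h^\sigma$ be a bias of $\hat r+2m\sigma u$. By (6) and Lemma 4,
$$\mathrm{sp}(U_j^\sigma-h)\le\mathrm{sp}(U_m^\sigma-h)\le2\,\mathrm{sp}(h^\sigma-h)\le20DR\le RL.\tag{8}$$
Set $U(s,(\sigma,j))=U_j^\sigma(s)-(m+1-j)L\gamma$. Its span is at most $25DR=B$ for each clock state, and at most $5DR+3mLR\le B'$ overall. For $j<m$, the first inequality in (3) is an equality by (5). For $j=m$, it follows from (5) and $\bar U-mL\gamma\ge h$. Thus $\gamma$ is supported.

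**Contraction.** Suppose $L$ is adequate. Then $\Delta=\sqrt{L/(2T)}$ exceeds $\Delta_T$, so $\omega(\Delta)<T\Delta^3=L\Delta/2$. The two monotonicity properties of $\omega$ give $\omega(x)\le\frac L2\max\{x,\Delta\}$ for all $x\ge0$.

Let $e=\mathrm{sp}(b-h)\le RL$ and $V=\mathcal G_{\hat r}b$. Equation (5) says that $V$ is a bias of
$$r'=\hat r+P(b-V)/L\in\mathcal R.$$
By (6), $\mathrm{sp}(b-V)\le2e$. After subtracting a constant from $r'$, we have $\|r'-\hat r\|_\infty\le e/L\le R$. Dividing both rewards by $2R$ yields
$$\mathrm{sp}(V-h)\le2R\,\omega\Big(\frac e{2RL}\Big)\le\max\{e/2,\ RL\Delta\}.$$
Apply this $m-1$ times, starting from (8). Since $2^{1-m}\le2/T$, we obtain $\mathrm{sp}(U_1^\sigma-h)\le RL\sqrt{L/T}$.

Finally, take $\nu$ optimal for $\hat r+2\sigma u$. Applying (7) $m$ times gives $\nu(U_1^\sigma-h)\ge mL\rho(\hat r+2\sigma u)$. Hence, at every state,
$$U_1^\sigma-h\ge mL\rho(\hat r+2\sigma u)-RL\sqrt{L/T}.$$
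Average over $\sigma$ and divide by $mL$. ∎

## D Proof of Lemma 2

All union bounds below involve $\mathrm{poly}(d,T)$ events. Their total failure probability can be made at most $\delta/(2T)$ by adjusting constants.

**Ranges.** For fixed $c$, the span of $Q_n$ is at most $2R+B\le2B$. Also, $M_n(c)\le\max_aQ_n(s,a,c)+B$ for $s\in\mathcal D$. So $v_{n,c}=V_n(\cdot,c)-M_n(c)$ lies in $[-B,0]$ on $\mathcal D$ and in $[-3B,0]$ everywhere. The definition of $M_n$ gives $|M_n(c)-M_n(c')|\le B'$ and, inductively, $|M_n|\le3HB'$.

**Regression.** Each row of $K$ has at most three nonzero entries. Thus $v_{n,c}$ and $\max\{v_{n,c},-B\}$ both have the form
$$s\mapsto\mathrm{clip}_{[-kB,0]}\max_a\Big[\langle\phi,\theta\rangle+b+\sum_{l=1}^3p_l\,\mathrm{clip}_{[-B,0]}\big(\langle\phi,w_l\rangle+\|\phi\|_A\big)\Big],\qquad k\in\{1,3\}.$$
There are $\mathcal O(d^2)$ parameters, each bounded by a polynomial in $T,B',\beta$. The dependence on $A\succeq0$ is $\frac12$-Hölder, and the dependence on the others is Lipschitz with polynomial constants. The sup-norm covering number $\mathcal N$ of this class at scale $1/T$ therefore satisfies $\log\mathcal N=\mathcal O(d^2\iota)$. The constant depends only logarithmically on $c_1$ and $c_2$.

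Lemma D.4 of Jin et al. [2020] states that, for such a class, with probability $1-\delta'$, at all times and for all $v$ in the class,
$$\Big\|\sum_t\phi_t\big(v(s_{t+1})-Pv(s_t,a_t)\big)\Big\|^2_{\Sigma^{-1}}\le4(3B)^2\Big[\frac d2\log(T+1)+\log\frac{\mathcal N}{\delta'}\Big]+8 .$$
The regularization contributes at most $\|Pv\|_2\le3B\sqrt d$. For large $c_2$, it follows that throughout the class
$$|\hat Pv-Pv|\le\beta\|\phi\|_{\Sigma^{-1}}.$$

Let $v=v_{n+1,c}$. It agrees with $\max\{v,-B\}$ on $\mathcal D$, so $\hat Pv+\beta\|\phi\|_{\Sigma^{-1}}\ge P\max\{v,-B\}\ge-B$. The lower clip is therefore inactive. Since also $Pv\le0$,
$$PV_{n+1}(\cdot,c)\le G_n(\cdot,\cdot,c)\le PV_{n+1}(\cdot,c)+2\beta\|\phi\|_{\Sigma^{-1}}.\tag{9}$$

**Optimism.** Take $U$ from (3) and put $U_n=U-\sup U+(H+1-n)\gamma$. Then $V_{H+1}\ge U_{H+1}$. If $V_{n+1}\ge U_{n+1}$, then (9) and the first part of (3) give $\max_aQ_n\ge U_n$. The second part gives $M_n(c)\ge U_n(s,c)$ for every $s$. Hence $V_n\ge U_n$, and in particular $V_1\ge H\gamma-B'$.

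**Part (a).** Index the steps of an episode by $n$. Let $\xi_n$ be $V_{n+1}(s_{n+1},c_{n+1})$ minus its conditional mean. By (9) and $V_n(s_n,c_n)\le Q_n(s_n,a_n,c_n)$, telescoping gives
$$H\gamma-\sum_nr_{c_n}(s_n,a_n)\le B'+2\beta\sum_n\|\phi_n\|_{\Sigma^{-1}}-\sum_n\xi_n.\tag{10}$$
We have $|\xi_n|\le4B'$. The clock moves with probability $1/L$, so the conditional variance of $\xi_n$ is at most $9B^2+16B'^2/L$. By Freedman's inequality, the sum of the $\xi_n$ over any one track and any interval of sweeps has absolute value
$$\mathcal O\big(\sqrt{T\iota}\,(B+B'/\sqrt L)+B'\iota\big)=\mathcal O\big(R\iota^2(H+D\sqrt T)\big).\tag{11}$$

Call an episode *exceptional* if its data more than double $\det\Sigma$. There are $\mathcal O(d\iota)$ such episodes, and in each the left side of (10) is at most $2RH$. The other episodes of the track form $\mathcal O(d\iota)$ intervals, and (11) applies to each.

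In those other episodes, $\|\phi_t\|^2_{\Sigma^{-1}}\le2\|\phi_t\|^2_{\Sigma_t^{-1}}$, where $\Sigma_t$ includes all stage data before step $t$. Also, $\sum_t\|\phi_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T)$ [Abbasi-Yadkori et al., 2011, Lemmas 11 and 12]. The bonuses therefore total $\mathcal O(\beta\sqrt{dT\iota})=\mathcal O(Rd^{3/2}\iota D\sqrt T)$. The terms $B'$ total at most $TB'/H\le4mRH$. For large $c_3$, all contributions together are at most $\eta$.

**Part (b).** Condition on the history before the round, which fixes $r'$. We have $\|r'\|_\infty\le R$. Let $h'$ be a bias of $r'$, and sum $r'\le\rho(r')+h'-Ph'$ over $I$. Telescoping costs at most $5DR$ in each of at most $\sqrt T$ episodes. Azuma's inequality bounds the remaining martingale by $\mathcal O(DR\sqrt{T\iota})$. The total is at most $\eta$. ∎

## E Proof of Lemma 3

Each update at least doubles $\det\Lambda$, and $H^2I\preceq\Lambda\preceq(H^2+T^2)I$. This bounds the number of rounds. Before a sweep, $\|x_i\|_{\Lambda^{-1}}<1$, and the sweep adds at most $1$. Since $\|u_i\|_\Lambda=\alpha H$, we obtain $2m|\langle x_i,u_i\rangle|\le RH\le\eta$.

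Given the start of the stage, the schedule of tracks is deterministic. Extend this schedule and its clocks to time $T$, and condition on the tick times. With high probability, every visit to $j=m$ lasts $\mathcal O(L\iota)$ steps. The squared lengths of these visits then sum to $\mathcal O(LT\iota)$. Their signs are independent and uniform, and $f$ is fixed.

Hoeffding's inequality now gives $|\sum Z_tf_t|=\mathcal O(\iota H)$ for every track and every interval of sweeps. The corresponding martingale sums satisfy $|\sum Z_t\varepsilon_t|=\mathcal O(\sqrt{T\iota})$. A union bound makes the total failure probability at most $\delta/(2T)$.

Thus each stored measurement (2), with vector $x^{(k)}$, has error $|\zeta_k|=\mathcal O(\iota H)$. Since $\Lambda^{-1}w-r=\Lambda^{-1}(\sum_kx^{(k)}\zeta_k-H^2r)$,
$$\|\Lambda^{-1}w-r\|_\Lambda\le\Big(\sum_k\zeta_k^2\Big)^{1/2}+H\|r\|_2=\mathcal O(\sqrt d\,\iota^{3/2}H).$$
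For large $c_1$, this is at most $\alpha H/\sqrt d$. Then $\|\Lambda^{-1}w\|_2\le2\alpha$, so $\hat r=\Lambda^{-1}w$. Moreover, $\|\Lambda^{1/2}(r-\hat r)\|_1\le\alpha H$, which is the claimed inclusion. ∎

## F Proof of Theorem 1

There are at most $T$ stages, so Lemmas 2 and 3 hold in all of them with probability at least $1-\delta$. Work on this event, and consider the end of a sweep. For a track with feature sum $\Phi$ in the current round, let
$$\mathrm{gap}(\Phi)=N\rho(\hat r)-\langle\Phi,\hat r\rangle.$$
By Lemma 2(b), $\mathrm{gap}(\Phi)\ge-\eta$.

**Regret of a track.** Lemma 2(b), applied to $2\hat r-r$, gives
$$N\rho(r)-\langle\Phi,r\rangle\le2N\kappa(r-\hat r)+2\,\mathrm{gap}(\Phi)+\eta\le2N\max_i\kappa(u_i)+2\,\mathrm{gap}(\Phi)+\eta.\tag{12}$$
The second inequality uses Lemma 3 and the convexity of $\kappa$.

**The test statistic.** Adding Lemma 2(a) for the two tracks with rewards $\hat r\pm u_i$ gives
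$$2N\kappa(u_i)+\mathrm{gap}(\Phi_i^+)+\mathrm{gap}(\Phi_i^-)\le\Gamma_i+2\eta.\tag{13}$$
Adding Lemma 2(b) for $\hat r\pm2u_i$ on the same tracks gives
$$2\Gamma_i-\mathrm{gap}(\Phi_i^+)-\mathrm{gap}(\Phi_i^-)\le2N\kappa(2u_i)+2\eta.$$
Together these imply
$$\Gamma_i\le2N\kappa(2u_i)+4\eta.\tag{14}$$

**The signal track.** Let $\Phi_i^\circ$ be the feature sum of the third track for direction $i$, and let $\gamma_i$ be its rate from Lemma 1. Lemmas 2(a) and 3 give
$$\mathrm{gap}(\Phi_i^\circ)+N(\gamma_i-\rho(\hat r))\le2m\langle x_i,u_i\rangle+\eta\le2\eta.$$
Hence $\mathrm{gap}(\Phi_i^\circ)\le2\eta$ for every $L$. If $L$ is adequate, then also $N\kappa(2u_i)\le3\eta+R\sqrt{LT}\le4\eta$, and (14) gives $\Gamma_i\le12\eta$.

An adequate stage therefore never ends. By (1) and $T\ge80D$, we have $4T\Delta_T^2\le T$. So there are $\mathcal O(\iota)$ stages, and each has $L\le\max\{20D,4T\Delta_T^2\}$. In particular, $H=\mathcal O(\Psi_T+\sqrt{DT})$.

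**Summation.** Whenever all $\Gamma_i\le12\eta$, inequality (13) gives $2N\kappa(u_i)\le16\eta$ and $\mathrm{gap}(\Phi_i^\pm)\le15\eta$. By (12), each track then has regret at most $47\eta$ in the round so far.

Every sweep of a round before its last one passes the test. The last sweep, which may be incomplete, costs at most $6dH$. Each round thus costs $\mathcal O(d\eta)$. There are $\mathcal O(d\iota^2)$ rounds in total, and $\eta=\mathcal O(d^{5/2}\iota^{11/2}(\Psi_T+D\sqrt T))$. The theorem follows. ∎

## G Proof of Theorem 2

The notation in this appendix is independent of the algorithm. Set
$$\ell=\lfloor\log_2T\rfloor+1,\qquad\Delta=\frac{\Delta_T}2,\qquad\tau=\frac{T\Delta^2}2,\qquad p=\frac1{16\ell},\qquad L=\frac{p\tau}2 .$$
For large $C$, the hypothesis and (1) imply $10D\le T$, $\Delta\le1/2$, and $100D\le L\le\tau\le T$.

### G.1 A slow direction that affects decisions

Since $\Delta<\Delta_T$ and $\omega(x)/x$ is nonincreasing, $\omega(\Delta)>T\Delta^3$. Choose $r,r',h,h'$ as in the definition of $\omega(\Delta)$ such that $w=h'-h$ has span
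$$W\ge T\Delta^3=2\tau\Delta\ge T^{-1/2}.$$
Let $g=\rho(r)+h-r-Ph$, and define $g'$ likewise. Both take values in $[0,7D]$, and each vanishes at some action in every state. Subtracting the definitions gives
$$|Pw-w-(g-g')|\le2\Delta\le W/\tau.\tag{15}$$
Call $v:\mathcal S\to[0,1]$ *$\lambda$-slow* if $Pv-v\le g/\lambda+1/L$.

**Lemma 5.** *There are $\lambda\ge W$, stationary laws $\nu_0,\nu_1$, and $z:\mathcal S\to[-1,1]$ such that*
$$\nu_0(g)=0,\qquad\nu_1(g)\le\lambda/\tau,\qquad\nu_0(z)-\nu_1(z)\ge p/2 .$$
*Up to a constant, $z$ is a sum or difference of two $\lambda$-slow functions.*

*Proof.* Let $\nu_0$ be a stationary law of a policy on which $g=0$. By (15), $v_\circ=(w-\inf w)/W$ is $W$-slow. Choose $v\in\{v_\circ,1-v_\circ\}$ with $\nu_0(v)\le1/2$. Then $\sup v=1$ and
$$\max_a\,(Pv-g/W)\ge v-1/\tau.\tag{16}$$
For $v_\circ$, this follows from (15) at an action with $g'=0$. For $1-v_\circ$, use an action with $g=0$.

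For $\lambda\ge W$, let $v_\lambda$ be the fixed point of the monotone contraction
$$b\mapsto\frac{v+L\max_a(Pb-g/\lambda)}{L+1}.$$
This map preserves $[0,1]$-valued functions. By (16), it does not decrease $v-L/\tau$. Hence $v_\lambda$ is $[0,1]$-valued and
$$v_\lambda\ge v-L/\tau,\qquad\max_a\,(Pv_\lambda-g/\lambda)-v_\lambda=(v_\lambda-v)/L.\tag{17}$$
In particular, $v_\lambda$ is $\lambda$-slow.

Let $\nu^\lambda$ be a stationary law of a policy attaining the maximum in (17). Integration gives $-\nu^\lambda(g)/\lambda=\nu^\lambda(v_\lambda-v)/L$. Therefore
$$\nu^\lambda(v_\lambda-v)\le0,\qquad\nu^\lambda(g)\le\lambda/\tau.\tag{18}$$

Put $J=4\ell$ and $z_0=v$. For $j\in[J]$, put $\lambda_j=2^{j-1}W$ and $z_j=v_{\lambda_j}$. Since $\lambda_J\ge T^{7/2}/2\ge7DL$, we have $Pz_J\le z_J+2/L$. By (4), (16) and (17),
$$\inf z_J\ge1-\frac1\tau-\frac L\tau-\frac18-\frac{2D}L\ge\frac34 .$$
Thus $\nu_0(z_J-z_0)\ge1/4$, and some $j$ has $\nu_0(z_j-z_{j-1})\ge p$.

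Take $z=z_j-z_{j-1}$, $\lambda=\lambda_j$ and $\nu_1=\nu^\lambda$. By (17) and (18),
$$\nu_1(z)=\nu_1(z_j-v)+\nu_1(v-z_{j-1})\le L/\tau=p/2 .$$
The function $z_j$ is $\lambda$-slow, and so is $z_{j-1}$ when $j>1$. When $j=1$, either $z_0$ or $1-z_0$ is the $\lambda$-slow function $v_\circ$. ∎

### G.2 Three rewards and a baseline

Set $\epsilon=10^{-5}\Delta/\ell^3$ and $\chi=\epsilon p\tau/(4\lambda)$. Both are at most $1/2$, since $\lambda\ge2\tau\Delta$. The rewards
$$r_0=\chi r,\qquad r_\pm=r_0\pm\epsilon Pz$$
therefore lie in $\mathcal R$ and are bounded by $1$. By Lemmas 4 and 5,
$$\rho(r_+)+\rho(r_-)\ge\nu_0(r_+)+\nu_1(r_-)\ge2\rho(r_0)+\epsilon p/4.\tag{19}$$
Write $g_t=g(s_t,a_t)$. For any behavior of the agent, telescoping $h$ gives
$$\Big|\,\mathbb E\Big[T\rho(r_0)-\sum_tr_0(s_t,a_t)\Big]-\chi\,\mathbb E\sum_tg_t\Big|\le5D.\tag{20}$$

We use the walk of Dekel et al. [2014]. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Set $f_0=0$ and $f_t=f_{t^-}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,1/(9\ell^2))$. Each $f_t$ is a sum of at most $\ell$ increments, so
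$$\Pr\big(\max_t|f_t|>1\big)\le2Te^{-9\ell/2}\le1/T.$$

Let $A=\epsilon pT=10^{-5}\Psi_T/(32\ell^4)$. For large $C$, we have $A\ge560D$. Suppose that some algorithm has expected regret at most $A/20$ for all admissible rewards and baselines, with $\varepsilon_t=0$. Extend it arbitrarily to all real observations.

Let $\mathbb P_0,\mathbb P_\pm$ be the laws of its history under $r_0,r_\pm$ with this random baseline. Regret never exceeds $2T$, so under each law its expectation is at most
$$A/20+2\le A/16-5D.\tag{21}$$
By (20), $\mathbb E_0\sum_tg_t/\lambda\le A/(16\chi\lambda)=T/(4\tau)$. Hence $e_t=g_t/\lambda+1/L$ satisfies $\mathbb E_0\sum_te_t\le2T/L$.

### G.3 The rewards cannot be distinguished

Let $b$ be $\lambda$-slow, and put $X_t=1-Pb(s_t,a_t)\in[0,1]$. Then $X_{t+1}\ge1-b(s_{t+1})-e_{t+1}$, and $1-b(s_{t+1})$ has conditional mean $X_t$. For $1\le i<j$, it follows that
$$\begin{aligned}\mathbb E_0(X_j-X_i)^2&=\mathbb E_0X_j^2-\mathbb E_0X_i^2-2\,\mathbb E_0[X_i(X_j-X_i)]\\&\le\mathbb E_0X_j^2-\mathbb E_0X_i^2+2\,\mathbb E_0\sum_{i<t\le j}e_t .\end{aligned}$$
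Summing over consecutive positive multiples of a fixed power of two gives at most $1+4T/L\le5T/L$.

Let $u_t=Pz(s_t,a_t)$ and $u_0=0$. Every pair $(t^-,t)$ consists of consecutive multiples of one of $\ell$ powers of two, and at most $\ell$ pairs have $t^-=0$. The decomposition of $z$ in Lemma 5 therefore gives
$$\mathbb E_0\sum_t(u_t-u_{t^-})^2\le20\ell T/L+\ell\le21\ell T/L .$$

Given the history through $a_t$, the observation $y_t$ is Gaussian with variance $1/(9\ell^2)$ under each law. Its means under $\mathbb P_0$ and $\mathbb P_\pm$ differ by $\epsilon|u_t-u_{t^-}|$. The transition kernel and the agent's action rule are the same under all three laws. The chain rule and $T/L=64\ell/\Delta^2$ yield
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\frac{9\ell^2\epsilon^2}2\cdot\frac{21\ell T}L=\frac{6048\cdot10^{-10}}{\ell^2}.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le p/32$.

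By (19) and (20), the expected regrets under $\mathbb P_+$ and $\mathbb P_-$ sum to at least
$$\frac A4-10D-\epsilon\,(\mathbb E_+-\mathbb E_-)\sum_tu_t\ \ge\ \frac A4-10D-2\epsilon T\frac p{32}=\frac{3A}{16}-10D .$$
By (21), the sum is at most $A/8-10D$. This contradiction proves $\mathfrak R_T(P)\ge A/20$. ∎

## H Proofs for the Examples

**Proof of Proposition 1.** Rewards have the form $\theta_a-k\xi\,\mathbb 1\{a\ne i\}$ with $|k|\le2$. Let $Q_a=\theta_a+\mathbb E\,h(a,\xi)$ and $x=Q_1-Q_0$. The Bellman equation reads
$$\rho+h(0,\xi)=Q_0+(x-k\xi)_+,\qquad\rho+h(1,\xi)=Q_0+x+(-x-k\xi)_+ .$$
Averaging over $\xi$ and subtracting gives
$$\theta_1-\theta_0=F_k(x):=\mathbb E(x-k\xi)_+-\mathbb E(-x-k\xi)_+ .$$
Almost everywhere, $F_k'(x)\ge\Pr(k\xi<|x|)\ge\min\{1,|x|/2\}^q$. Also, $|F_k-F_{k'}|\le2|k-k'|$.

Two rewards within $\Delta\le1$ have $|\theta_a-\theta'_a|\le\Delta$ and $|k-k'|\le2\Delta$. Hence $|F_k(x)-F_k(x')|\le6\Delta$, which gives $|x-x'|=\mathcal O(\Delta^{1/(1+q)})$. The displayed biases differ in span by $\mathcal O(|x-x'|+\Delta)$. This proves the upper bound on $\omega$.

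For the lower bound, take $k=1/2$ and $\theta_0=0$, and compare $\theta_1=0$ with $\theta_1=\Delta$. Then $x=0$ and $\Delta=F_{1/2}(x')\le x'(2x')^q$. The difference $h(1,1)-h(0,1)$ changes by $\min\{x',1/2\}=\Omega(\Delta^{1/(1+q)})$. Solving $\Delta^{1/(1+q)}=T\Delta^3$ and applying Theorems 1 and 2 gives the rate. ∎

**Proof of Proposition 2.** If some reward has two biases whose difference is nonconstant, then $\omega(0)>0$ and $\Psi_T=\Theta(T^{2/3})$.

Otherwise, normalize $h(s_0)=0$. For each deterministic policy, the pairs $(r,h)$ for which $h$ is a bias of $r$ and the policy is greedy form a polyhedral cone. By uniqueness, this cone is the graph of a linear map on a polyhedral cone of rewards. Finitely many such cones cover $\mathcal R$. Subdividing any segment of rewards along them shows that $r\mapsto h$ is Lipschitz. Hence $\Psi_T=\mathcal O(\sqrt T)$.

Now take tabular features. The bound $\omega\le10D$ is Lemma 4, so for the upper bound suppose $t_{\rm mix}<\infty$. If $h,h'$ are biases of one reward, with greedy policies $\pi,\pi'$, then $v=h'-h$ satisfies $P^\pi v\le v\le P^{\pi'}v$. Its minimizers are closed under $\pi$, and its maximizers are closed under $\pi'$. If $v$ were nonconstant, some policy would have two disjoint closed sets and hence a nonconstant harmonic function. This contradicts $t_{\rm mix}<\infty$, so biases are unique.

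On the cone of a policy $\pi$, the difference $v$ of the biases of $r$ and $r'$ satisfies $\mathrm{sp}(v-P^\pi v)\le2\|r-r'\|_\infty$. Subdividing segments as before gives $\omega(\Delta)\le2t_{\rm mix}\Delta$.

For the lower bound, choose $\pi$ and $v$ attaining $t_{\rm mix}$, which may be infinite. Scale $v$ so that $\mathrm{sp}(v)=\frac12\min\{t_{\rm mix}\Delta,1\}$. The function $e=v-P^\pi v$ is nonnegative at a maximizer of $v$ and nonpositive at a minimizer. Hence $\|e\|_\infty\le\min\{\mathrm{sp}(e),\mathrm{sp}(v)\}\le\min\{\Delta,1/2\}$. The reward $r=-\frac12\mathbb 1\{a\ne\pi(s)\}$ has bias $0$, and $r+e$ has bias $v$. Thus $\omega(\Delta)\ge\mathrm{sp}(v)$. ∎
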